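# Exact Rates and Round Complexity of Differentially Private Federated M-Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study M-estimation of a $d$-dimensional parameter by $m$ clients who each hold $n$ records and require $\mu$-Gaussian differential privacy towards the server. Let $N=mn$. Auddy, Peng and Paul (2026) located the minimax mean squared error up to logarithmic factors, and showed that two rounds of communication nearly attain it when $m\ll N^{2/3}$. We first determine the minimax rate up to constants for all $m,n,d$ and $\mu\le1$. One of the logarithms turns out to be necessary, and the others can be removed. We then find the cost of stopping after $R$ rounds. When $\log N\le d\le cn\mu^2$, the minimax error over all $R$-round protocols has order $d/N+d^{2^R}/n^{2^{R+1}-2}$. In particular, two rounds attain the optimal rate exactly when $m\lesssim N^{5/6}/\sqrt d$, and the number of rounds needed in general is $\log_2(\log N/\log n)+O(1)$. The same exponents hold at every privacy level $\mu\le1$ when the dimension grows slowly.

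## 1 Introduction

In federated learning, a server fits a model to data that stay with its clients. If the server is not trusted, every message must be privatized. Each round of messages also requires the clients to synchronize. We would like to know the best accuracy that privacy allows, and how many rounds it takes to reach it.

Auddy, Peng and Paul (2026), henceforth APP, studied both questions for M-estimation with a strongly convex population loss, sub-Gaussian gradients and Lipschitz Hessians. Write $A=mn^2\mu^2$. For protocols that use fresh records in each round, they proved a lower bound of order $d/N+d^2/(A\log(1/\mu))$ on the mean squared error (MSE). Their analysis of FedSGD gives MSE of order $d/N+d(d\vee\log N)\log(dN)/A$ in about $\log N$ rounds. Their FedHybrid takes about $\log m$ rounds, and their FedNewton takes two, provided $m\ll N^{2/3}$. This leaves the exact rate open, and gives no lower bound on the number of rounds.

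We make two contributions. The first is the exact rate. With $\mathcal R_R$ denoting the minimax MSE over $R$-round private protocols, we prove

$$
\mathcal R_\infty\asymp d\wedge\mathcal E,\qquad \mathcal E:=\frac dN+\frac{d\,\{d+\log(1+A)\}}{A}. \tag{1}
$$

The second and main contribution is the rate for a given number of rounds. For $\log N\le d\le cn\mu^2$, we prove

$$
\mathcal R_R\asymp_R\frac dN+\frac{d^{2^R}}{n^{2^{R+1}-2}}. \tag{2}
$$

The lower bound permits arbitrary local computation, messages of any length and reuse of records. The upper bound comes from a new method, FedTaylor, in which every client speaks once. A second method, FedGrid, attains the same power of $n$ for every $\mu\le1$ with messages of $O(d)$ numbers. The table shows how many clients each analysis allows at the optimal rate, for constant $\mu$ and ignoring powers of $d$ and $\log N$.

| Rounds | 1 | 2 | 3 | $R$ |
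|---|---|---|---|---|
| APP | $N^{1/2}$ | $N^{2/3}$ | | any $m$ if $R\gtrsim\log m$ |
| Huang and Huo (2019), not private | | $N^{3/4}$ | | |
| This paper (optimal as $d\to\infty$) | $N^{1/2}$ | $N^{5/6}$ | $N^{13/14}$ | $N^{1-1/(2^{R+1}-2)}$ |

Our methods combine two gains in each round. A Newton step at the server squares the current error. The next clients then use that step to cancel most of the noise in their own gradients, which divides the error by a further $\sqrt n$ before they reply. The lower bound shows that no third gain is available.

The closest lower bound is the federated van Trees inequality of Cai and Li (2026). It gives $d/N+d^2/A$ for fully interactive protocols, and so already removes the fresh-record assumption and the factor $\log(1/\mu)$. For (1) we follow their approach, with a sharper information bound for rare large observations of the kind used by Barber and Duchi (2014). Growing batches go back at least to Friedlander and Schmidt (2012). Feldman, Koren and Talwar (2020) used geometric schedules for private optimization, and Lowy and Razaviyayn (2023) obtained nearly tight federated rates for Lipschitz losses.

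Without privacy and in fixed dimension, averaging has MSE $O(N^{-1}+n^{-2})$ (Zhang, Duchi and Wainwright, 2013). The two-round estimator of Huang and Huo (2019) has MSE $O(N^{-1}+n^{-4})$, whereas our two-round remainder is $n^{-6}$. Our corrected local gradients descend from the surrogate losses of Shamir, Srebro and Zhang (2014), Jordan, Lee and Yang (2019) and, at second order, Duan et al. (2020). They are also related to the Hessian control variates of Gower, Le Roux and Bach (2018). Our round lower bound draws on pointer chasing (Nisan and Wigderson, 1993), which Joseph, Mao and Roth (2020) brought to local privacy. Duchi, Ruan and Yun (2018) used nested perturbations against batched oracle algorithms. In our setting each client sees a noisy copy of the entire objective, which requires a different argument.

## 2 Background and notations

Client $i$ holds a dataset $D_i$ of $n$ records. All $N$ records are i.i.d. from a law $F$ on a standard Borel space $\mathcal X$. For a known loss $\rho(x,\theta)$, let $L_0(\theta)=\mathbb E\rho(X,\theta)$, and let $L_i$ be the empirical loss of client $i$. Dots denote derivatives in $\theta$. We write $\Pi_S$ for projection onto $S$, $\mathbb B(c,h)$ for a closed ball, and $[v]_B=\Pi_{\mathbb B(0,B)}v$.

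### 2.1 Assumptions

**Assumption 1.** $\Theta=\mathbb B(0,\sqrt d)$, and the target $\theta_0\in\Theta$ satisfies $\dot L_0(\theta_0)=0$.

**Assumption 2.** $\ddot L_0(\theta)\succeq\tau_1I$ on $\Theta$.

**Assumption 3.** $\mathbb P\{v^\top(\nabla\rho(X,\theta)-\dot L_0(\theta))\ge t\}\le e^{-t^2/C_1^2}$ for all $\theta\in\Theta$, $\|v\|=1$ and $t\ge0$.

**Assumption 4.** For every $x$, the Hessian $\nabla^2\rho(x,\cdot)$ is bounded by $\tau_2$ and is $W$-Lipschitz on $\Theta$, in operator norm.

These are the conditions of APP. Assumption 1 makes explicit the $O(\sqrt d)$ initial distance and the stationarity that their proofs use. Their tail condition on Hessians follows from Assumption 4.

We fix $\tau_1\le1/2$, $\tau_2\ge2$, $W\ge1$ and $C_1\ge3$. Constants $c,C,\dots$ depend only on these four numbers, except that $\asymp_R$ and $\lesssim_R$ also allow dependence on $R$. Throughout, $0<\mu\le1$.

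### 2.2 Differential Privacy

An *$R$-round protocol* starts from public randomness $T_0$. In round $k$ the clients reply simultaneously, client $i$ drawing its message from a kernel that depends on $D_i$ and the transcript $T_{k-1}$. Appending the messages gives $T_k$, and the estimator is a function of $T_R$. Private client memory is covered by conditioning on the client's data and the transcript.

The protocol is *$\mu$-fed-GDP* if $T_R$ is $\mu$-Gaussian differentially private (Dong, Roth and Su, 2022). That is, when one record of one client is replaced, the two laws of $T_R$ are at least as hard to tell apart as $N(0,1)$ and $N(\mu,1)$, at every significance level. Define

$$
\mathcal R_R=\sup_{(\mathcal X,\rho)}\ \inf_{\text{protocols}}\ \sup_F\ \mathbb E\|\hat\theta-\theta_0\|^2 .
$$

The suprema are subject to Assumptions 1–4, and the infimum is over $R$-round $\mu$-fed-GDP protocols. For $\mathcal R_\infty$, any finite number of rounds is allowed.

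Clients may discard records, so the risk for unequal sample sizes lies between the risks for $n_{\max}$ and $n_{\min}$. Thus (1) and (2) also cover comparable sample sizes.

## 3 Proposed Methods and Theoretical Results

We use the clipping bounds $B_q=C_B\sqrt{d+\log(1+q)}$, with $C_B$ from Lemma A.1. All proofs are in Appendix A.

### 3.1 Gradient descent with geometric batches

**Algorithm 1 (GeoGD).** *Input:* $k$ i.i.d. records, a vector field $\psi(z,\theta)$, a compact convex set $\Theta'\subseteq\Theta$, a clipping bound $B$ and a privacy parameter $\nu$.

1. Put $\gamma=1-\tau_1/(2\tau_2)$, $k_j=\lfloor(1-\sqrt\gamma)\gamma^{j/2}k\rfloor$ and $J=\min\{j\ge0:k_j=0\}$. Form disjoint batches of sizes $k_0,\dots,k_{J-1}$.
2. Start from a fixed point of $\Theta'$. For $j=J-1,\dots,0$, draw $Z_j\sim N(0,I_d)$ and update
$$
\theta\leftarrow\Pi_{\Theta'}\Big(\theta-\frac1{\tau_2k_j}\Big\{\sum_{z\in\text{batch }j}[\psi(z,\theta)]_B+\frac{2B}{\nu}Z_j\Big\}\Big).
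$$

*Federated GeoGD* runs this on all $N$ records with $\psi=\nabla\rho$, $\Theta'=\Theta$, $B=B_A$ and $\nu=\mu/\sqrt m$. At each step, every client sends its part of the batch sum plus $N(0,4B^2\mu^{-2}I_d)$ noise.

**Lemma 3.1 (Privacy of GeoGD).** Algorithm 1 is $\nu$-GDP, and federated GeoGD is $\mu$-fed-GDP.

**Theorem 3.2 (Minimax rate).** For all $m,n,d\ge1$, federated GeoGD uses at most $C\log(2N)$ rounds and has MSE at most $C\mathcal E$. Moreover,
$$c\,(d\wedge\mathcal E)\le\mathcal R_\infty\le C\,(d\wedge\mathcal E).$$

**Remark (The logarithms).** The factor caused by the number of iterations in APP is avoidable. The term $\log(1+A)$ comes from clipping sub-Gaussian gradients, and no protocol avoids it uniformly over the class.

### 3.2 The FedTaylor algorithm

Define the effective local sample size $\bar n$ by
$$
\frac1{\bar n}=\frac1n+\frac{d+\log(1+n^2\mu^2)}{n^2\mu^2}.
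$$
Put $\epsilon=\sqrt{\mathcal E}$ and $n'=\lfloor n/2\rfloor$. For large constants $K_0,K\ge1$, set
$$
r_1^2=K(d/\bar n+\epsilon),\qquad r_{k+1}^2=K(r_k^4/\bar n+\epsilon),\qquad b_k=K_0(r_k^2+\sqrt\epsilon).
$$

**Algorithm 2 (FedTaylor).** Replace $R$ by $R\wedge\lfloor1+\log_2m\rfloor$. Choose disjoint groups of clients, of sizes $m_R=\lceil m/2\rceil$ and $m_k=\lfloor m/(2R-2)\rfloor$ for $k<R$. Only group $k$ speaks in round $k$.

1. *Anchor.* Client $i$ runs GeoGD locally on $n'$ records with $\nu=\mu$, obtaining a point $a_i$. In round 1 it uses $\psi=\nabla\rho$, $\Theta'=\Theta$ and $B=B_{(n'\mu)^2}$. In round $k>1$ it pairs each record $x$ with an independent uniform draw $a$ from the anchors retained in round $k-1$, and uses
$$
\psi((x,a),\theta)=\nabla\rho(x,\theta)-\nabla\rho(x,a)-\nabla^2\rho(x,a)(\bar\theta_{k-1}-a), \tag{3}
$$
with $\Theta'=\Theta\cap\mathbb B(\Pi_\Theta\bar\theta_{k-1},b_{k-1})$ and $B=(3\tau_2+W)b_{k-1}$.
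2. *Expansion.* On $n'$ other records, the client averages $[\nabla\rho(x,a_i)]_{B_A}$ and $\nabla^2\rho(x,a_i)$. It adds independent Gaussian noise to the entries, with standard deviations $2\sqrt2B_A/(n'\mu)$ and $2\sqrt{2d}\,\tau_2/(n'\mu)$ respectively, and symmetrizes the matrix. It sends the results $g_i,H_i$ together with $a_i$.
3. *Selection.* The server retains $i$ if more than half of the group's anchors lie within $2r_k/3$ of $a_i$. If nobody qualifies, it retains everybody. Call the retained set $I$.
4. *Newton step.* The server solves $\sum_{i\in I}\{g_i+H_i(\bar\theta_k-a_i)\}=0$ for $\bar\theta_k$, taking $\bar\theta_k=0$ if the system is singular.

*Output:* $\hat\theta=\Pi_\Theta\bar\theta_R$.

The field (3) has nearly the same mean as $\nabla\rho$, but it is only as large as a Taylor remainder. Both its sampling error and its privacy noise shrink accordingly. Step 3 is the majority device of Nemirovski and Yudin (1983).

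**Lemma 3.3 (Privacy of FedTaylor).** Algorithm 2 is $\mu$-fed-GDP.

**Theorem 3.4 (Error bound for FedTaylor).** There are constants $C_0,C$ such that, if $\bar n\ge C_0d$, then for all $m,R\ge1$,
$$
\mathbb E\|\hat\theta-\theta_0\|^2\le C\mathcal E+\bar n^2\Big(\frac{Cd}{\bar n^2}\Big)^{2^R}.
$$

**Remark (Comparison with FedNewton and FedHybrid).** Since $\mathcal E\ge d/(m\bar n)$, two rounds are rate-optimal whenever $m\lesssim\bar n^5/d^3$. The conditions for FedNewton in APP imply $m\lesssim(\bar n/d)^3$, so the admissible number of clients grows by a factor of order at least $\bar n^2$. For arbitrary $m$, $\lceil\log_2(3+\log m/\log\bar n)\rceil$ rounds suffice, compared with order $\log m$ for FedHybrid.

### 3.3 The FedGrid algorithm

Under strong privacy $\bar n\ll n$, and privatizing each anchor is costly. FedGrid instead rounds the non-private local estimates to a common anchor. It uses shifted grids (Hochbaum and Maass, 1985), in the spirit of replicable rounding (Impagliazzo et al., 2022). It controls sensitivity by Lipschitz extension, as in Blocki et al. (2013) and Kasiviswanathan et al. (2013).

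Put $\Lambda=2d\log(eN)$, $\epsilon_0^2=1/N+1/A$ and $p=d+d(d+1)^2$. Let $\Gamma_0$ and $\Gamma$ be suitable constant powers of $\Lambda$. Call a local dataset *regular* if its empirical loss is $\tau_1/2$-strongly convex on $\Theta$ and all its records satisfy $\sup_\Theta\|\nabla\rho(x,\cdot)\|\le C\sqrt\Lambda$.

For $s>0$, call $[8js,8js+s]$, $j\in\mathbb Z$, a *ramp* of color $j\bmod(d+1)$. Let $\phi_l$ be the continuous function with $\phi_l(0)=0$ that has slope $8(d+1)$ on ramps of color $l$ and slope $0$ elsewhere. It is monotone and fixes the multiples of $8(d+1)s$, so $|\phi_l(y)-y|\le8(d+1)s$. We apply it coordinatewise.

**Algorithm 3 (FedGrid).** If $m<p$, one client runs GeoGD with $\psi=\nabla\rho$, $\Theta'=\Theta$, $B=B_{n^2\mu^2}$ and $\nu=\mu$, and sends the output. Otherwise, split the clients into $p$ teams of size at least $m/(2p)$. Put $\varrho_0=1$ and $\varrho_k=\Gamma(\varrho_{k-1}^2/\sqrt n+\epsilon_0)$. Round $k$ uses $s=\varrho_k/((8d+10)\sqrt d)$ and the previous broadcast $(a,\bar\theta)$.

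1. For a regular dataset $D_i$, let $\theta_i$ minimize over $\Theta$ the tilted loss
$$\tilde L_i(\theta)=L_i(\theta)-\langle\dot L_i(a)+\ddot L_i(a)(\bar\theta-a),\theta\rangle,$$
with no tilt in round 1. Put $a_{il}=\Pi_\Theta\phi_l(\theta_i)$ and
$$f(D_i)=\big(\theta_i,(\dot L_i(a_{il}),\ddot L_i(a_{il}))_{l=0}^d\big)\in\mathbb R^p.$$
2. A client in team $j$ sends $\bar f_j(D_i)+N(0,R\Gamma_0^2/(n\mu)^2)$, where
$$\bar f_j(D)=\inf_{D'\text{ regular}}\{f_j(D')+\Gamma_0\,d_H(D,D')/n\}$$
and $d_H$ is Hamming distance. If no dataset is regular, take $\bar f_j=0$.
3. The team averages give $(\tilde\theta,(\hat g_l,\hat H_l)_l)$. The server picks a color $l$ with no ramp within $3s$ of any coordinate of $\tilde\theta$. It broadcasts $a=\Pi_\Theta\phi_l(\tilde\theta)$ and $\bar\theta=a-\hat H_l^{-1}\hat g_l$. If $\bar\theta$ is undefined or has norm above $2\sqrt d$, it is reset to $0$.

*Output:* $\Pi_\Theta\bar\theta$.

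A suitable color exists because consecutive ramps are $7s$ apart. Each of the $d$ coordinates therefore excludes at most one of the $d+1$ colors.

**Lemma 3.5 (Privacy of FedGrid).** Algorithm 3 is $\mu$-fed-GDP, and $\bar f=f$ on regular datasets.

**Theorem 3.6 (Error bound at every privacy level).** For all $m,n,d,R\ge1$,
$$
\mathcal R_R\le\Lambda^{C2^R}\Big(\frac1N+\frac1{mn^2\mu^2}+\frac1{n^{2^{R+1}-2}}\Big).
$$
The bound is attained by FedGrid with at most $R$ rounds, or by $\hat\theta=0$ when it exceeds $d$.

### 3.4 Lower bound

**Theorem 3.7 (Lower bound for $R$ rounds).** If $n\ge d$ and $N\ge2$, then for every $R\ge1$,
$$
\mathcal R_R\ge n^2\Big(\frac{c\,N^{-232R/d}\,d}{n^2}\Big)^{2^R}.
$$

The factor $N^{-232R/d}$ is at least $e^{-232R}$ when $d\ge\log N$. Combining the theorems gives our main result.

**Corollary 3.8 (Rounds, clients and accuracy).**

(i) Suppose $\log N\le d\le cn\mu^2$ for a small constant $c$. Then (2) holds. Consequently, $\mathcal R_R\lesssim_R\mathcal R_\infty$ if and only if
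$$m\lesssim_R N^{1-1/(2^{R+1}-2)}/\sqrt d.$$

(ii) In the same range, for a fixed large constant $C_2$, the least $R$ with $\mathcal R_R\le C_2d/N$ is $\log_2(\log N/\log n)+O(1)$.

(iii) Fix $R$, and let $d\to\infty$ with $d\le n$ and $d=N^{o(1)}$. Then, uniformly in $\mu\le1$,
$$
\mathcal R_R=N^{o(1)}\Big\{1\wedge\Big(\frac1N+\frac1{mn^2\mu^2}+\frac1{n^{2^{R+1}-2}}\Big)\Big\}.
$$

### 3.5 Communication cost of the methods

| Method | Rounds | Numbers sent per client | Numbers received per client |
|---|---|---|---|
| Federated GeoGD | $O(\log N)$ | $O(d\log N)$ | $O(d\log N)$ |
| FedTaylor | $R$ | $O(d^2)$ | $O(nd)$ |
| FedGrid | $R$ | $O(d+R)$ | $O(Rd)$ |

FedTaylor runs in polynomial time, but its messages are longer than those of FedNewton. The count above lets the server draw the anchors used in (3). Two rounds of FedGrid have the same $O(md)$ total cost as FedNewton. However, FedGrid loses powers of $d\log N$, and we do not claim that its Lipschitz extension can be computed efficiently.

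## 4 Conclusion

We have determined the minimax rate of private federated M-estimation and, in growing dimension, the number of rounds needed to reach it. Three cases remain open. In fixed dimension, our $R$-round upper and lower bounds differ by a power of $N$. When $n\mu^2\ll d$, we identify the exponent of $n$ in the $R$-round risk but not its dependence on $d$. Finally, we have not treated widely different client sample sizes.

## Appendix A: Proofs of Lemmas and Theorems

### A.1 Additional definitions and lemmas

Call $Y$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle v,Y-\mathbb EY\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. We use four standard facts.

**(F1)** A $\sigma$-sub-Gaussian vector in $\mathbb R^d$ satisfies $\|Y-\mathbb EY\|\le C\sigma\sqrt{d+t}$ with probability at least $1-e^{-t}$. The same holds in operator norm for a symmetric $d\times d$ matrix whose quadratic forms at unit vectors are $\sigma$-sub-Gaussian. Both follow from a net of the sphere.

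**(F2)** For $t\ge1$, the mean of $k$ independent vectors of norm at most $B$ is within $CB\sqrt{t/k}$ of its expectation with probability at least $1-e^{-t}$. This follows from the bounded differences inequality.

**(F3)** (Dong, Roth and Su, 2022.) Adding $N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\sigma\mu$ is $\mu$-GDP. Squared privacy parameters add under adaptive composition. On inputs differing in $j$ records, the output laws of a $\mu$-GDP mechanism are images of $N(0,1)$ and $N(j\mu,1)$ under one Markov kernel. Hence $\mathrm{KL}\le j^2\mu^2/2$ and $\chi^2\le e^{j^2\mu^2}-1$.

**(F4)** For finite $\mathcal X$, the density of $T_k$ given the data has the form $\prod_iq_i(T_k\mid D_i)$, where $q_i$ is the product of client $i$'s message densities. It depends on the transcript only through $T_{k-1}$ and that client's round-$k$ message. In particular, independent datasets remain independent given $T_k$.

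**Lemma A.1.** For a large constant $C_B$, all $q\ge0$ and all $\theta\in\Theta$, the vector $[\nabla\rho(X,\theta)]_{B_q}$ is $C$-sub-Gaussian, and its mean is within $C/(1+q)$ of $\dot L_0(\theta)$.

*Proof.* The gradient is $C$-sub-Gaussian and its mean has norm at most $2\tau_2\sqrt d$. By (F1), $\mathbb P(\|\nabla\rho\|>C_B\sqrt{d+t})\le e^{-t}$. Taking $t=\log(1+q)+y^2$, the part removed by clipping exceeds $C_By$ in norm with probability at most $e^{-y^2}/(1+q)$. That part is therefore $C$-sub-Gaussian, with expected norm at most $C/(1+q)$. ∎

**Lemma A.2.** For $t\ge1$, the output $\theta$ of Algorithm 1 satisfies the following with probability at least $1-e^{-t}$.

(a) If $\psi=\nabla\rho$, $\Theta'=\Theta$ and $B=B_{k^2\nu^2}$, then
$$\|\theta-\theta_0\|^2\le C(d+t)\Big\{\frac1k+\frac{d+\log(1+k^2\nu^2)}{k^2\nu^2}\Big\}.$$

(b) Suppose $\theta_0\in\Theta'$ and $\operatorname{diam}\Theta'\le B$. Suppose also that $\|\psi\|\le B$ and $\|\mathbb E\psi(z,\cdot)-\dot L_0\|\le\beta$ on $\Theta'$. Then
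$$\|\theta-\theta_0\|^2\le C\beta^2+CB^2t\Big\{\frac1k+\frac d{k^2\nu^2}\Big\}.$$

*Proof.* The map $\theta\mapsto\Pi_{\Theta'}(\theta-\dot L_0(\theta)/\tau_2)$ is a $\gamma$-contraction fixing $\theta_0$. Let $\xi_j$ be the noisy mean of batch $j$ minus $\dot L_0$, both at the current iterate. Then
$$\|\theta-\theta_0\|\le\gamma^J\operatorname{diam}\Theta'+\tau_2^{-1}\sum_{j<J}\gamma^j\|\xi_j\|.$$
Here $\gamma^J\le C/k^2$, and $k_j\ge c\gamma^{j/2}k$ for $j<J$.

Each batch is independent of the current iterate. Put $t_j=t+j+2$. With probability at least $1-2e^{-t_j}$, the privacy noise in $\xi_j$ has norm at most $CB\sqrt{d+t_j}/(k_j\nu)$, and the remaining part has norm at most

- $C/(1+k^2\nu^2)+C\sqrt{(d+t_j)/k_j}$ in case (a), by Lemma A.1 and (F1);
- $\beta+CB\sqrt{t_j/k_j}$ in case (b), by (F2).

The claims follow because $\sum_j2e^{-t_j}\le e^{-t}$ and $\sum_j\gamma^{j/2}\sqrt{j+3}\le C$. ∎

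### A.2 Proof of results in the main paper

**Proof of Lemmas 3.1 and 3.3.** In GeoGD, a record enters only one sum, and replacing it moves that sum by at most $2B$. Given the past, this step is a Gaussian mechanism, with parameter $\nu$ in Algorithm 1 and $\mu$ in the federated version. All later steps are post-processing.

In FedTaylor, a record enters either one run of GeoGD or one expansion. In the latter case the gradient has sensitivity $2B_A/n'$, and the Hessian has Frobenius sensitivity $2\sqrt d\,\tau_2/n'$. Each release is $\mu/\sqrt2$-GDP, and (F3) applies. ∎

**Proof of Theorem 3.2.** For the upper bound, apply Lemma A.2(a) with $k=N$ and $k^2\nu^2=A$, and integrate over $t$. The number of rounds is $J\le C\log(2N)$. The estimator $0$ has error at most $d$.

For the lower bound, take $\rho(x,\theta)=\|\theta-x\|^2/2$. Let $Y\in\{\pm1\}^d$ have independent coordinates and mean $\omega\in[-\frac12,\frac12]^d$. Let $X=bY$ with probability $q$, and $X=0$ otherwise. Then $\theta_0=qb\omega$.

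We use either $q=b=1$, or $q<1$ and $b^2=\log(1/q)/d$. In both cases $\theta_0\in\Theta$. In the first case, Assumption 3 follows from Hoeffding's inequality. In the second, $\mathbb Ee^{\|X\|^2}\le2$, so $\mathbb E(v^\top X)^{2j}\le j!$ for unit $v$. Symmetrization gives
$$\mathbb Ee^{yv^\top(X-\mathbb EX)}\le\mathbb E\cosh(2yv^\top X)\le e^{2y^2},$$
so Assumption 3 holds with $C_1^2=8$.

Let $S(x)$ be the score of one record with respect to $\omega$. Then $S(0)=0$, and the coordinates of $S(bY)$ are centered and orthogonal, with variances at most $4/3$. Fix all records but one. Let $f_x$ be the density of the transcript $T$ when that record equals $x$, and put $\bar f=\mathbb Ef_X$. Then
$$\mathbb E[S(X)\mid T=t]=q\,\mathbb E_Y\big[S(bY)\{f_{bY}(t)/\bar f(t)-1\}\big].$$
Bessel's inequality, convexity of $\chi^2$ and (F3) give
$$\mathbb E\|\mathbb E[S(X)\mid T]\|^2\le\tfrac43q^2\,\mathbb E_Y\chi^2(f_{bY}\|\bar f)\le\tfrac43q^2(e^{\mu^2}-1)\le3q^2\mu^2 .$$
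By Jensen's inequality, this also holds without conditioning on the other records.

Let $S_i$ be the sum of client $i$'s scores. The triangle inequality in $L^2$ gives $\mathbb E\|\mathbb E[S_i\mid T]\|^2\le3n^2q^2\mu^2$. The score of $T$ is $\sum_i\mathbb E[S_i\mid T]$. Its terms are orthogonal, since by (F4) their expected inner products equal $\mathbb E\langle S_i,S_{i'}\rangle=0$. So the Fisher information $\mathcal I(\omega)$ of $T$ has trace at most $3q^2A$. By data processing, the trace is also at most $2qNd$.

For the prior $\prod_l2\cos^2(\pi\omega_l)$, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes MSE for $\omega$ below by $d^2/(\sup_\omega\operatorname{tr}\mathcal I+4\pi^2d)$. Hence
$$\mathcal R_\infty\ge\frac{q^2b^2d^2}{(3q^2A\wedge2qNd)+40d}.$$
Taking $q=b=1$ gives $c\{d\wedge(d/N+d^2/A)\}$, which suffices if $\log(1+A)\le4d$. Otherwise $A\ge d^2\vee50$, and we also take $q=A^{-1/4}$. Then $q^2A\ge d$, and the bound is at least $d\log A/(172A)$. The larger of the two bounds proves the claim. ∎

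**Proof of Theorem 3.4.**

*Step 1: parameters.* Put $\Delta=d/\bar n\le1/C_0$. We choose $K_0$, then $K$, then $C_0$. Since $\log(1+mx)\le\log m+\log(1+x)$,
$$\Delta/m\le\epsilon^2\le\Delta(1+\log m)/m\le\Delta. \tag{4}$$
At $R=\lfloor1+\log_2m\rfloor$ we have $2^R>m$. If $C\Delta\le1/2$, the second term of the theorem is then at most $(C\Delta)^{2^R}\le C\Delta/m\le C\epsilon^2$. So it suffices to treat $R\le1+\log_2m$, in which case the groups are nonempty and $m_k\ge m/(4R)$.

Put $\lambda=\log(1/\epsilon)$ and $t_*=\log(dR/\epsilon^2)$. By (4), $R\le C\lambda$ and $d+t_*\le Cd\lambda$. Therefore
$$\frac{m}{m_k}\cdot\frac{\epsilon^2}{d}\,(d+t_*)\le C\epsilon^2\lambda^2\le C\epsilon,\qquad \frac{t_*}{m_k\bar n}\le C\epsilon. \tag{5}$$
The second bound follows from the first and $1/\bar n\le m\epsilon^2/d$.

Let $u_k=\frac{\bar n}{2K}(2K^2\Delta/\bar n)^{2^{k-1}}$, so that $u_1=K\Delta$ and $u_{k+1}=2Ku_k^2/\bar n$. For large $C_0$ we have $8K^2\epsilon\le1$ and $2K^2\Delta\le1$. Induction then gives
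$$r_k^2\le u_k+2K\epsilon\le1. \tag{6}$$

*Step 2: the server's step.* Call round $k$ *accurate* if more than half of its anchors lie within $r_k/3$ of $\theta_0$. All those anchors are then retained. Since two majorities intersect, every retained anchor lies within $r_k$ of $\theta_0$.

Condition on the past and on the anchors of an accurate round. The records used for the expansions are still i.i.d. from $F$. Define the affine maps
$$\hat Q(\theta)=\frac1{|I|}\sum_{i\in I}\{g_i+H_i(\theta-a_i)\},\qquad Q(\theta)=\frac1{|I|}\sum_{i\in I}\{\dot L_0(a_i)+\ddot L_0(a_i)(\theta-a_i)\},$$
with slopes $\hat H$ and $H\succeq\tau_1I_d$. Taylor's theorem gives $\|Q(\theta_0)\|\le Wr_k^2/2$.

Put $\xi=\hat Q(\theta_0)-Q(\theta_0)$. By Lemma A.1, $\|\mathbb E\xi\|\le C/(1+A)\le C\epsilon$, while $\hat H-H$ is centered. The Hessians are bounded and $r_k\le1$. So $\xi$ and the quadratic forms of $\hat H-H$ are $\sigma$-sub-Gaussian, with
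$$\sigma^2=\frac C{m_k}\Big(\frac1n+\frac{B_A^2}{n^2\mu^2}\Big)\le\frac{Cm}{m_k}\cdot\frac{\epsilon^2}d .$$
By (F1) and (5), with conditional probability at least $1-2e^{-t_*}$,
$$\|\xi\|+\|\hat H-H\|\le C\sqrt\epsilon\le\tau_1/2. \tag{7}$$
Call an accurate round *good* if (7) holds. In a good round, $\hat Q(\bar\theta_k)=0$ implies, for large $K_0$,
$$\|\bar\theta_k-\theta_0\|\le\frac2{\tau_1}\Big(\frac{Wr_k^2}2+\|\xi\|\Big)\le b_k,\qquad \|Q(\bar\theta_k)\|\le\|\xi\|+\|\hat H-H\|\,b_k\le C\sqrt\epsilon. \tag{8}$$

*Step 3: the clients' step.* Put $t_k=2+2t_*/m_k$. By (5), $t_k/\bar n\le2/\bar n+C\epsilon$. In round 1, Lemma A.2(a) gives $\|a_i-\theta_0\|^2\le C(\Delta+\epsilon)$ with probability at least $1-e^{-t_1}$.

Now condition on a history in which round $k$ is good. In round $k+1$, the set $\Theta'$ contains $\theta_0$ and has diameter at most $2b_k$. The mean of (3) is $\dot L_0(\theta)-Q(\bar\theta_k)$, so its bias is at most $C\sqrt\epsilon$. Moreover, (3) equals
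$$\{\nabla\rho(x,\theta)-\nabla\rho(x,\theta_0)\}+\{\nabla\rho(x,\theta_0)-\nabla\rho(x,a)-\nabla^2\rho(x,a)(\theta_0-a)\}+\nabla^2\rho(x,a)(\theta_0-\bar\theta_k).$$
Its norm on $\Theta'$ is at most $2\tau_2b_k+Wr_k^2/2+\tau_2b_k\le(3\tau_2+W)b_k$. Lemma A.2(b) now gives, with probability at least $1-e^{-t_{k+1}}$,
$$\|a_i-\theta_0\|^2\le C\epsilon+Cb_k^2t_{k+1}/\bar n\le C(r_k^4/\bar n+\epsilon).$$

These constants do not depend on $K$. Choose $K$ so that the two anchor bounds are at most $r_1^2/9$ and $r_{k+1}^2/9$. The anchors in a round are independent given the past. So, given that the earlier rounds are good, round $k$ fails to be accurate with probability at most $2^{m_k}e^{-t_km_k/2}\le e^{-t_*}$.

*Step 4: conclusion.* Some round fails to be good with probability at most $3Re^{-t_*}=3\epsilon^2/d$. The squared error never exceeds $4d$, so this contributes at most $12\epsilon^2$.

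Since $m_R\ge m/2$, Step 2 gives $\mathbb E\|\xi\|^2\le C\epsilon^2$ in an accurate last round. By (8) and (6),
$$\mathbb E\|\hat\theta-\theta_0\|^2\le C(r_R^4+\epsilon^2)\le C(u_R^2+\epsilon^2),$$
which is the stated bound. ∎

In the next two proofs, $x\lessapprox y$ means $x\le\Lambda^Cy$, with $C$ independent of $k$, $R$ and $\Gamma$.

**Proof of Lemma 3.5.** Every broadcast has $a\in\Theta$ and $\|\bar\theta\|\le2\sqrt d$. Take two regular datasets at Hamming distance $h$. The gradients of their tilted losses differ by $\lessapprox h/n$ uniformly on $\Theta$. By strong convexity, so do their minimizers.

Each $\phi_l$ is $8(d+1)$-Lipschitz, whatever the value of $s$. By Assumption 4 and the gradient bound for regular datasets, each coordinate of $f$ therefore changes by at most $\Gamma_0h/n$, for a suitable $\Gamma_0=\Lambda^C$.

It follows that $\bar f_j=f_j$ on regular datasets, and that $\bar f_j$ has sensitivity at most $\Gamma_0/n$ everywhere. It is universally measurable, being a partial infimum of a Borel function. Each round is thus $\mu/\sqrt R$-GDP, and (F3) applies. ∎

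**Proof of Theorem 3.6.** We first make three reductions.

- We may assume $n\ge\Lambda^{C'}$ and $\epsilon_0\le\Lambda^{-C'}$, for a constant $C'$ chosen after $\Gamma$. Otherwise the claimed bound exceeds $d$ for large $C$.
- We may assume $R\le\log_2(2N)$. At $R=\lfloor\log_2(2N)\rfloor$ the third term is already at most $1/N$.
- We may assume $m\ge p$. Otherwise Lemma A.2(a) gives MSE at most $Cd/\bar n\le Cm\mathcal E\lessapprox\epsilon_0^2$.

For $0\le i\le m$, let $e_i(a)=\dot L_i(\theta_0)-\dot L_i(a)-\ddot L_i(a)(\theta_0-a)$. With probability at least $1-C/N$, the following hold for all clients and all $a\in\Theta$.

1. Every local dataset is regular, and $\|\dot L_i(\theta_0)\|+\|\ddot L_i(a)-\ddot L_0(a)\|\lessapprox n^{-1/2}$.
2. $\|e_i(a)-e_0(a)\|\lessapprox\|a-\theta_0\|^2n^{-1/2}+N^{-1}$.
3. Each team's average of $(\dot L_i(a),\ddot L_i(a))$ is within $\lessapprox N^{-1/2}$ of $(\dot L_0(a),\ddot L_0(a))$.
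4. In every round, each team's average privacy noise is $\lessapprox A^{-1/2}$ in absolute value.

To obtain the deviation bounds, apply (F1) and (F2) with $t=C\Lambda$ on an $N^{-1}$-net of $\Theta$ of size at most $(3N\sqrt d)^d$. The summands of $e_i(a)$ have norm at most $W\|a-\theta_0\|^2/2$. All the functions involved are $C\sqrt d$-Lipschitz in $a$, which extends the bounds from the net to $\Theta$. Regularity follows from the Hessian bound and from (F1) applied to each gradient at $\theta_0$. Item 4 is a Gaussian tail bound.

Work on this event. We prove by induction that the broadcast of round $k$ satisfies
$$\|a-\theta_0\|\le\varrho_k,\qquad\|\dot L_0(a)+\ddot L_0(a)(\bar\theta-a)\|\lessapprox\epsilon_0. \tag{9}$$
By Taylor's theorem and Assumption 2, (9) implies $\|\bar\theta-\theta_0\|\lessapprox\varrho_k^2+\epsilon_0$. Also, once $8\Gamma^2\epsilon_0\le1$, the recursion for $\varrho_k$ gives
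$$\varrho_k\le(2\Gamma/\sqrt n)^{2^k-1}+2\Gamma\epsilon_0. \tag{10}$$

In round $k>1$ we have $\nabla\tilde L_i(\theta_0)=e_i(a)+\ddot L_i(a)(\theta_0-\bar\theta)$. Replacing the index $i$ by $0$ gives the negative of the second vector in (9). Items 1 and 2 therefore yield
$$\|\nabla\tilde L_i(\theta_0)\|\lessapprox\varrho_{k-1}^2/\sqrt n+\epsilon_0.$$
For $k=1$ the same bound follows from item 1. By strong convexity, $\|\theta_i-\theta_0\|\le2\|\nabla\tilde L_i(\theta_0)\|/\tau_1$.

Choose $\Gamma$ so that this distance and the noise in item 4 are at most $s$. Then $\|\tilde\theta-\theta_0\|_\infty\le2s$, and $\|\theta_i-\tilde\theta\|_\infty\le3s$ for all $i$. For the chosen color, $\phi_l$ is constant on this cube, so every $a_{il}$ equals the new anchor $a$. Furthermore, $\|a-\theta_0\|\le(8d+10)\sqrt d\,s=\varrho_k$.

By items 3 and 4, $\|\hat g_l-\dot L_0(a)\|+\|\hat H_l-\ddot L_0(a)\|\lessapprox\epsilon_0$. Hence $\|\hat H_l^{-1}\|\le2/\tau_1$, and the Newton point satisfies $\|\bar\theta-a\|\le C\sqrt d$. Subtracting $\hat g_l+\hat H_l(\bar\theta-a)=0$ proves (9). By (10), for large $C'$ this point lies within distance $1$ of $\theta_0$, so it is not reset.

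The final squared error is $\lessapprox\varrho_R^4+\epsilon_0^2$ on the event, and its complement contributes at most $Cd/N$. Now apply (10). ∎

**Proof of Theorem 3.7.** We place $\theta_0$ at the end of a path in a tree of nested balls. We then show that each round uncovers at most one more step of the path.

*Step 1: the loss.* Put $\eta=N^{-7(R+1)}$, and define $\kappa$ by $(9\kappa)^d=\eta^4/N^2$. Then $\frac19N^{-58R/d}\le\kappa\le\frac19$. Let $\mathcal G$ be a maximal $\kappa\sqrt d$-separated subset of $[-1,1]^d$. A ball of radius $\sqrt d$ has volume at most $(2\pi e)^{d/2}$, so $M=|\mathcal G|\ge(3\kappa)^{-d}$.

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. By the product rule, for a unit vector $v$, the first three derivatives of $y\mapsto\langle v,y\rangle\chi(\|y\|^2)$ have operator norms at most a constant $C_\chi\ge1$ that does not depend on $d$. Put $c_1=1/(4C_\chi)$.

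Let $\alpha_k=1/(2\sqrt n)$ for $k<R$, and $\alpha_R=1/2$. Define
$$w_0=1,\qquad h_{k+1}=\tfrac12\kappa\alpha_kw_k\sqrt d,\qquad w_k=c_1h_k^2/\sqrt d\quad(k\ge1).$$
The nodes of depth $k$ are the words $u\in\mathcal G^k$. Their centers are $c_\varnothing=0$ and $c_{ug}=c_u+\alpha_kw_kg$. A record is an array $x=(x_u)_{|u|\le R}$ with $x_u\in\{\pm1\}^d$, and the loss is
$$\rho(x,\theta)=\tfrac12\|\theta-x_\varnothing\|^2-\sum_{k=1}^R\sum_{|u|=k}w_k\langle x_u,\theta-c_u\rangle\,\chi\big(\|\theta-c_u\|^2/h_k^2\big).$$

The term for $u$ is supported in the open ball of radius $h_k$ about $c_u$. Its first three derivatives have norms at most $h_k^2/4$, $h_k/4$ and $1/4$. Sibling centers are at least $2h_k$ apart, so their open balls are disjoint.

We have $h_1=\frac\kappa4\sqrt{d/n}\le1/36$. For $k\ge1$, both $\|c_{ug}-c_u\|$ and $h_{k+1}$ are at most $h_k^2/8$. So the ball of each child lies well inside $\mathbb B(c_u,h_k/2)$, where the term for $u$ is affine.

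At any point, therefore, at most one term of the sum has a nonzero second or third derivative. This gives Assumptions 2 and 4 for every $F$. The gradient of the sum has norm at most $\sum_kh_k^2/4\le1/32$. So Hoeffding's lemma gives Assumption 3 whenever the entries of $x$ are independent.

*Step 2: the prior.* Give each node $u$ of depth at most $R$ an independent label $\ell_u=(G_u,S_u)$, uniform on $\mathcal G\times[0,2]$. Given the labels $\ell$, the entries of a record are independent, with
$$\mathbb Ex_u=\omega_u:=\alpha_{|u|}(S_u\wedge1)G_u.$$
Define a path by $U_0=\varnothing$ and $U_{k+1}=U_kG_{U_k}$.

Let $\mathcal A$ be the event that $S_{U_k}\ge1$ for all $k\le R$. It has probability $2^{-R-1}$. The point $c_{U_{R+1}}$ lies in the affine region of every term on the path, and outside the support of every other term. On $\mathcal A$, it follows that
$$\dot L_0(c_{U_{R+1}})=c_{U_{R+1}}-\sum_{k=0}^Rw_k\omega_{U_k}=0.$$
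This point has norm at most $\frac12+h_1\le\sqrt d$. So on $\mathcal A$ all four assumptions hold, with $\theta_0=c_{U_{R+1}}$.

Let $D_{iu}$ collect the $u$-entries of client $i$'s $n$ records, and let $p_\omega$ be its law when $\omega_u=\omega$. Fix a protocol, write $\mathcal L$ for a conditional law, and define
$$\delta_k=\max_i\ \mathbb E\,\mathrm{TV}\big(\mathcal L(D_{iU_k}\mid\ell,T_k),\ p_{\omega_{U_k}}\big).$$
Clearly $\delta_0=0$. In Steps 3–5 we fix $k$ and write $u=U_k$. Let $V$ consist of $u$ and all labels other than $\ell_u$. The node $u$ is determined by the labels of its ancestors, so $\ell_u$ is independent of $V$.

*Step 3: the transcript hardly depends on $\ell_u$.* Fix $V$ and $G_u=g$. For $s\in[0,1]$, let $P_s$ be the law of $T_k$ when $\omega_u=\alpha_ksg$.

The score of $D_{iu}$ with respect to $s$ is a sum of $nd$ terms of the form $\alpha_kg_ly/(1+\alpha_ksg_ly)$, with $y=\pm1$. It is centered and bounded by $nd$. The score of $T_k$ is the sum over $i$ of the conditional expectations of these scores given $T_k$. Its absolute value is therefore at most $2nd\sum_i\mathrm{TV}(\mathcal L_s(D_{iu}\mid T_k),p_{\omega_u})$. Integrating in $s$,
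$$\mathrm{TV}(P_{S_u\wedge1},P_0)\le nd\sum_i\int_0^1\mathbb E_s\mathrm{TV}\big(\mathcal L_s(D_{iu}\mid T_k),p_{\omega_u}\big)\,ds.$$
The variable $S_u$ has density $1/2$ on $[0,1]$, and $d\le N$. Averaging gives
$$\mathbb E\,\mathrm{TV}(P_{S_u\wedge1},P_0)\le2N^2\delta_k. \tag{11}$$

The law $P_0$ depends only on $V$. Fix a client $i$. Let $\mathbb Q$ be the law of $(\ell,D_{iu},T_k)$ under which $(\ell,D_{iu})$ has its true law and, given these, $T_k\sim P_0$. By the definition of $\delta_k$, (11) and the triangle inequality, the true law is within $3N^2\delta_k$ of $\mathbb Q$ in total variation. Under $\mathbb Q$, the pair $(\ell_u,D_{iu})$ is independent of $(V,T_k)$.

*Step 4: a client cannot shortlist $G_u$.* Let $k<R$. Let $\pi_y$ be the law of $n$ independent signs with mean $y$. Its Fisher information is $n/(1-y^2)$, so
$$\sum_z\sup_{|y|\le\alpha_k}\pi_y(z)\le1+\int_{-\alpha_k}^{\alpha_k}\sum_z|\partial_y\pi_y(z)|\,dy\le1+2\alpha_k\sqrt{4n/3}\le3 .$$
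Taking the product over coordinates gives $\sum_D\sup_{\|\omega\|_\infty\le\alpha_k}p_\omega(D)\le3^d$.

Let $\mathcal S\subseteq\mathcal G$ be any function of $(V,T_k,D_{iu})$, and let $j>0$. Under $\mathbb Q$, given $(V,T_k)$, each pair $(G_u,D_{iu})=(g,D)$ has probability at most $M^{-1}\sup_\omega p_\omega(D)$. Sum over $D$ and $g\in\mathcal S$, and return to the true law by Step 3. This gives
$$\mathbb P(G_u\in\mathcal S,\ |\mathcal S|\le j)\le3N^2\delta_k+\frac{3^dj}{M}\le3N^2\delta_k+\frac{j\eta^4}{N^2}. \tag{12}$$

*Step 5: one more round.* For $k<R$ and $g\in\mathcal G$, put
$$Y_g=\mathbb E\Big[\mathrm{TV}\big(\mathcal L(D_{i,ug}\mid\ell,D_{iu},T_{k+1}),\,p_{\omega_{ug}}\big)\ \Big|\ \ell,D_{iu},T_k\Big]\in[0,1].$$

We claim that $Y_g$ is a function of $(V,T_k,D_{iu})$ alone. By (F4), given $(\ell,D_{iu},T_{k+1})$, the rest of $D_i$ has mass function proportional to
$$q_i(T_{k+1}\mid D_i)\prod_{v\ne u}p_{\omega_v}(D_{iv}).$$
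This involves neither $\ell_u$ nor the other clients' messages in round $k+1$. Given $(\ell,D_{iu},T_k)$, client $i$'s next message is drawn from its kernel, mixed over the analogous posterior at time $k$. That law does not involve $\ell_u$ either. This proves the claim.

Given $(\ell,D_{iu})$, the blocks $D_{i,ug}$ are independent with laws $p_{\omega_{ug}}$. Jensen's and Pinsker's inequalities, followed by superadditivity of mutual information for independent variables, give
$$2\,\mathbb E\sum_gY_g^2\le\sum_gI(D_{i,ug};T_{k+1}\mid\ell,D_{iu})\le I(D_i;T_{k+1}\mid\ell,D_{iu})\le\frac{n^2\mu^2}2 .$$
The last inequality uses (F3) with $j=n$, convexity of KL, and the independence of the clients' datasets given $\ell$.

Take $\mathcal S=\{g:Y_g>\eta\}$. Then $\mathbb E|\mathcal S|\le N^2/\eta^2$, so $\mathbb P(|\mathcal S|>N^2/\eta^3)\le\eta$. By the claim, (12) applies, and $\mathbb P(G_u\in\mathcal S)\le2\eta+3N^2\delta_k$.

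Dropping the conditioning on $D_{iu}$ can only reduce the expected total variation, by convexity. Since $U_{k+1}=uG_u$,
$$\delta_{k+1}\le\max_i\mathbb EY_{G_u}\le3\eta+3N^2\delta_k .$$
By induction, $\delta_R\le\eta(6N^2)^R$.

*Step 6: conclusion.* Let $\hat G$ minimize $\|\hat\theta-c_{U_Rg}\|$ over $g\in\mathcal G$. It is a function of $(U_R,T_R)$. By (11) with $k=R$,
$$\mathbb P(\hat G=G_{U_R})\le M^{-1}+2N^2\delta_R\le\eta(6N^2)^{R+1}=(6/N^5)^{R+1}\le2^{-R-2}.$$
So with probability at least $2^{-R-2}$, the event $\mathcal A$ holds and $\hat G\ne G_{U_R}$. In that case $\|\hat\theta-\theta_0\|\ge h_{R+1}$. Hence $\mathcal R_R\ge2^{-R-2}h_{R+1}^2$.

Finally, put $\zeta=\kappa c_1/(4\sqrt n)$. Then $\zeta h_{k+1}=(\zeta h_k)^2$ for $1\le k<R$, and $h_{R+1}=\sqrt n\,\zeta h_R^2$. Therefore
$$h_{R+1}^2=\frac n{\zeta^2}(\zeta h_1)^{2^{R+1}}\ge n^2\Big(\frac{\kappa^4c_1^2\,d}{256\,n^2}\Big)^{2^R}.$$
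Insert $\kappa\ge\frac19N^{-58R/d}$ and absorb $2^{-R-2}$ into $c^{2^R}$. ∎

**Proof of Corollary 3.8.**

(i) In this range $\log(1+A)\le\log(1+N^2)\le3d$. For small $c$, it follows that $n/2\le\bar n\le n$, $\bar n\ge C_0d$ and $\mathcal E\asymp d/N$. Theorem 3.4 gives the upper bound in (2). Theorems 3.2 and 3.7 give the lower bound, since $\mathcal R_R\ge\mathcal R_\infty$. Substituting $n=N/m$ gives the threshold for $m$.

(ii) For small $c$, the second term in Theorem 3.4 is at most $n^{2-2^R}$. This is at most $1/N$ once $2^R\ge2+\log N/\log n$.

Conversely, suppose $\mathcal R_R\le C_2d/N$ and $2^R\le\log N/\log n$. Then $2^R\le d\le n$, so $e^{-232R}\ge n^{-C}$. Theorem 3.7 gives $n^{-C2^R}\le C_2n/N$, and hence $2^R\ge c'\log N/\log n$.

(iii) Here $\Lambda^{C2^R}=N^{o(1)}$ and $N^{-232R2^R/d}=N^{-o(1)}$. The upper bound follows from Theorem 3.6 and $\mathcal R_R\le d$. The lower bound follows from Theorems 3.2 and 3.7. ∎
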